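\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Gb}{\overline{G}}
\newcommand{\FSC}{F2 \mid G=(V,E),\, p_{ij}=1 \mid C_{\max}}

\title{Path covers with the fewest short paths, and two-machine\\
flow-shop scheduling with a conflict graph: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai et al.\ gave a polynomial-time algorithm for covering a graph by
vertex-disjoint paths, of which as few as possible have length $0$ or $1$.
They used it to approximate two-machine flow-shop scheduling of unit jobs
with a conflict graph within a factor of $4/3$. We give a short proof of
these results with a different algorithm. It pairs up some vertices, solves
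an unweighted $b$-matching problem, and corrects the solution by a single
exchange rule. On a simple undirected graph with $n$ vertices and $m$ edges
it runs in $O(n+m^2)$ time, and the number of length-$0$ paths can be
minimized simultaneously. The only result we import is the augmentation step
for ordinary matchings.

\medskip\noindent
\textbf{Keywords:} flow-shop scheduling, conflict graph, path cover,
$b$-matching, approximation algorithm
\end{abstract}

\section{Introduction}

In a two-machine flow-shop, each job is processed on the first machine and
later on the second, without preemption. Johnson~\cite{Joh54} showed how to
minimize the makespan in polynomial time. When jobs share resources, some
pairs of them may not run at the same time, and these pairs form the
\emph{conflict graph} $G=(V,E)$. Its complement $\Gb=(V,\overline{E})$ is the
\emph{agreement graph}. The problem with unit processing times is written
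$\FSC$. Tellache and Boudhar~\cite{TB18} proved that it is strongly NP-hard,
and that it amounts to covering $\Gb$ by the fewest vertex-disjoint paths.

Cai et al.~\cite{Cai18} (see also the journal version~\cite{Chen22}) count
only the paths of length $0$ and $1$. Their Theorem~2.5 minimizes this count
in $O(m^2\log n)$ time, where $n=|V|$ and $m=|\overline{E}|$, and their
$4/3$-approximation is deduced from it. They classify the paths of a maximum
$2$-matching by length, design an alternating search through these classes,
and establish optimality with a minimal counterexample.

Closely related questions had been studied in graph theory.
Kaneko~\cite{Kan03} characterized the graphs for which the count can be made
zero. Kano, Katona and Kir\'aly~\cite{KKK04} simplified his proof and found a
formula for the number of vertices that disjoint paths of length at least two
can cover. Hartvigsen, Hell and Szab\'o~\cite{HHS06} gave a polynomial-time
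algorithm for a generalization of this packing problem, whose
Edmonds--Gallai structure is described in~\cite{JLS05}.
Hartvigsen~\cite{Har07} solved the version that maximizes the number of
edges, with cycles allowed. Covers without length-$0$ paths were studied by
G\'omez and Wakabayashi~\cite{GW18}.

Our proof needs neither a classification of paths, nor a search procedure of
its own, nor a structure theorem. Think of each vertex as having capacity two.
A path of length $0$ or $1$ leaves two units unused, on one vertex or on two
adjacent vertices. If we only have to watch a fixed family of \emph{disjoint}
pairs, avoiding this is a $b$-matching problem (Lemma~\ref{lem:spread}). An
exchange argument shows that one greedily chosen family is enough
(Lemma~\ref{lem:exchange}). Working with maximum $2$-matchings and opening
their cycles at the end follows~\cite{Cai18}. Alternating trails and the
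doubling of a graph are standard devices of matching theory. We have not seen
the reduction to disjoint pairs, or the exchange behind it, elsewhere.

Section~2 treats the two path cover problems of~\cite{Cai18} and then the
$4/3$-approximation for unit jobs. Section~3 concludes. The separate result
of~\cite{Cai18} on jobs of arbitrary length is not considered here.

\section{Approximating $\FSC$}

Graphs are finite, simple and undirected, and we take $\Gb$ as the input. A
\emph{$k$-path} is a path with $k$ edges. A \emph{path cover} is a family of
vertex-disjoint paths containing every vertex. An isolated vertex of $\Gb$ is
a $0$-path of every cover. Such vertices can be set aside in $O(n)$ time, so
in estimating running times we assume $n\le 2m$.

We identify a spanning subgraph with its edge set $M$ and write $d_M(v)$ for
the degree of $v$ in it. Given capacities $b(v)$, we call $M$ a
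\emph{$b$-matching} if $d_M(v)\le b(v)$ for all $v$. It is \emph{maximum} if
it has as many edges as possible. Let $\nu$ be the size of a maximum
$2$-matching of $\Gb$.

The components of a $2$-matching $M$ are paths and cycles, and a
\emph{$k$-path of $M$} always means a component. The $0$-paths and $1$-paths
of $M$ are called \emph{short}, and $s(M)$ is their number. Every path cover
is a $2$-matching. Conversely, we \emph{open the cycles} of $M$ by deleting
one edge from each. This gives a path cover with the same short components,
because a cycle has at least three vertices. If no edge can be added to the
$2$-matching $M$, in particular if $M$ is maximum, then clearly
\begin{equation}\label{eq:maximal}
uv\in\overline{E},\quad d_M(u)\le 1,\quad d_M(v)\le 1
\quad\Longrightarrow\quad uv \text{ is a $1$-path of } M.
\end{equation}

The following classical fact is our only tool.

\begin{lemma}[\cite{Tut54,Edm65,GT85}]\label{lem:augment}
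Let $M$ be a $b$-matching of a graph with capacities in $\{1,2\}$. In time
linear in the size of the graph, one can either determine that $M$ is maximum,
or find a $b$-matching with one more edge in which no vertex has a smaller
degree.
\end{lemma}

This is one augmentation of an ordinary matching in Tutte's graph. That graph
has $b(v)$ copies of each vertex $v$ and, for each edge $e=uv$, two adjacent
vertices $e_u,e_v$, joined to the copies of $u$ and of $v$ respectively.
Degrees do not drop because an augmentation keeps matched vertices matched.

\subsection{Path Cover with the minimum number of $0$-paths}

We solve a slightly more general problem, which will serve for both variants.
The \emph{spare capacity} of a set $C\subseteq V$ in a $2$-matching $M$ is
$r_M(C)=\sum_{v\in C}(2-d_M(v))$. Given a partition $\Pi$ of $V$, we allow
each class one spare unit and charge for the rest:
\[
\varphi(M)=\sum_{C\in\Pi}\max\{0,\ r_M(C)-1\}.
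\]

\begin{lemma}\label{lem:spread}
For any partition $\Pi$ of $V$, one can find in $O(nm)$ time a maximum
$2$-matching of $\Gb$ that minimizes $\varphi$ over all $2$-matchings.
\end{lemma}

\begin{proof}
For each class $C$, add to $\Gb$ a vertex $z_C$ adjacent to all of $C$. Take
two copies of the resulting graph, and join the two copies of each $z_C$ by an
edge. Give capacity $1$ to the copies of the $z_C$ and capacity $2$ to all
other vertices. Compute a maximum $b$-matching $N$, that is, one with the
least total unused capacity.

Let $M'$ and $M''$ be the restrictions of $N$ to the two copies of $\Gb$. As
$z_C$ takes at most one unit from $C$, the capacity unused by $N$ is at least
$\varphi(M')+\varphi(M'')$. On the other hand, place any $2$-matching $M$ in
both copies. If $r_M(C)\ge1$, match $z_C$ into $C$ in both copies, and
otherwise match the two copies of $z_C$ together. This leaves exactly
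$2\varphi(M)$ units unused. Hence $\varphi(M')+\varphi(M'')\le2\min\varphi$,
so $M'$ minimizes $\varphi$.

Now augment $M'$ in $\Gb$ until it is maximum. No degree drops, so $\varphi$
does not increase. In all we have used Lemma~\ref{lem:augment} $O(n)$ times,
on graphs of size $O(m)$.
\end{proof}

\begin{theorem}\label{thm:zero}
A path cover of $\Gb$ with the fewest $0$-paths can be computed in $O(nm)$
time.
\end{theorem}

\begin{proof}
If all classes are single vertices, then $\varphi$ counts the $0$-paths. Apply
Lemma~\ref{lem:spread} and open the cycles.
\end{proof}

\subsection{Path Cover with the minimum number of $\{0,1\}$-paths}

We first recall how alternating trails end. Let $A,B$ be edge sets and let $w$
be a vertex with $d_A(w)>d_B(w)$. Start at $w$ and follow unused edges, taken
alternately from $A\setminus B$ and $B\setminus A$ in this order, until it is
impossible to continue. Call the result an \emph{$(A,B)$-trail from $w$}. If
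this trail $T$ stops at $z$, then
\begin{equation}\label{eq:trail}
\begin{aligned}
d_A(z)&>d_B(z) &&\text{if the last edge is in $A$},\\
d_B(z)&>d_A(z) &&\text{if the last edge is in $B$}.
\end{aligned}
\end{equation}
Indeed, in the first case $T$ contains all edges of $B\setminus A$ at $z$, and
a larger number of edges of $A\setminus B$ at $z$. In the second case the same
count gives $d_B(z)\ge d_A(z)$. So $z\ne w$, and then the count is strict.
Taking the symmetric difference of $A$ or $B$ with $T$ changes degrees only at
$w$ and $z$.

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:exchange}
Let $M$ and $M'$ be maximum $2$-matchings. Suppose that $uv$ is a $1$-path of
$M$ and $uw$ is a $1$-path of $M'$, where $v\neq w$. Then in $O(n)$ time one
can find a maximum $2$-matching that has $v$-$u$-$w$ as a component, and has
the same degrees as $M$ outside $\{u,w\}$.
\end{lemma}

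\begin{proof}
By \eqref{eq:maximal}, $d_M(w)=2$. Put $A=M-uv$ and $B=M'-uw$. Both have
$\nu-1$ edges, none of them at $u$. Moreover $d_A(v)=0$, $d_A(w)=2$ and
$d_B(w)=0$. Let $T$ be an $(A,B)$-trail from $w$, stopping at $z$.

Suppose that the last edge of $T$ is in $B$. By \eqref{eq:trail},
$A\triangle T$ is a $2$-matching. It has $\nu-1$ edges, and $v$ and $w$ have
degree at most $1$ in it. Adding $uv$ and $uw$ gives a $2$-matching with
$\nu+1$ edges, which is impossible.

Suppose that the last edge is in $A$ and $z\ne w$. By \eqref{eq:trail},
$B\triangle T$ is a $2$-matching. It has $\nu$ edges, and $w$ has degree $1$
in it. Adding $uw$ again gives $\nu+1$ edges.

So $T$ returns to $w$ along an edge of $A$. Thus $A\triangle T$ has $\nu-2$
edges, isolates $w$, and has the same degrees as $A$ elsewhere. Adding $uv$
and $uw$ yields the required $2$-matching. The time bound holds because $A$
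and $B$ have maximum degree at most two.
\end{proof}

Call an edge of $\Gb$ \emph{critical} if it is a $1$-path of some maximum
$2$-matching, and call such a $2$-matching a \emph{witness} for the edge. The
algorithm is shown in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textsc{Algorithm Pairs}$(\Gb)$:
\begin{description}
\item[Step 1.] Greedily choose an inclusion-maximal set $Q$ of vertex-disjoint
critical edges, with a witness for each. Let $\Pi$ consist of the pairs in $Q$
and the remaining single vertices.
\item[Step 2.] Compute a maximum $2$-matching $M$ minimizing $\varphi$, by
Lemma~\ref{lem:spread}.
\item[Step 3.] While $M$ has a $1$-path $uv\notin Q$, name its ends so that
$uw\in Q$ for some $w$. Update $M$ by Lemma~\ref{lem:exchange}, using the
witness for $uw$ as $M'$.
\item[Step 4.] Open the cycles of $M$ and output the path cover.
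\end{description}
\end{minipage}}
\caption{Computing a path cover with the fewest short paths.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:main}
\textsc{Algorithm Pairs} computes, in $O(m^2)$ time, a path cover of $\Gb$
with the minimum total number of $0$-paths and $1$-paths.
\end{theorem}

\begin{proof}
Consider an iteration of Step~3. The $1$-path $uv$ is critical, so it does
meet an edge $uw\in Q$, by the maximality of $Q$. The update raises the degree
of $u$ from $1$ to $2$, lowers that of $w$ from $2$ to $1$, and changes no
other degree. Since $\{u,w\}$ is a class, $\varphi(M)$ is unchanged. A
$1$-path of the new $2$-matching avoids $u,v,w$, so by \eqref{eq:maximal} it
was a $1$-path before. Hence the number of $1$-paths drops, and Step~3 stops
after at most $n/2$ iterations.

At that point every short component of $M$ lies within a class and has spare
capacity $2$. A class containing $k\ge1$ of them contributes at least
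$2k-1\ge k$ to $\varphi(M)$. Therefore $s(M)\le\varphi(M)$.

Now take any path cover $P$, and add edges to it until it becomes an
inclusion-maximal $2$-matching $M^*$. Adding an edge never increases $s$. We
claim that $\varphi(M^*)\le s(M^*)$. If a class consists of two vertices of
degree at most $1$, then it is a $1$-path of $M^*$ by \eqref{eq:maximal}, and
contributes $1$. Any other class has at most one vertex of degree below $2$.
It contributes $1$ if it contains a $0$-path, and nothing otherwise. This
proves the claim, and so
\[
s(M)\le\varphi(M)\le\varphi(M^*)\le s(M^*)\le s(P).
\]
Step~4 preserves $s$, so the output is optimal.

For the running time, compute one maximum $2$-matching in advance. An edge
$uv$ is critical exactly when $\Gb-u-v$ has a $2$-matching with $\nu-1$ edges,
and adding $uv$ to it gives a witness. Deleting $u$ and $v$ costs the
precomputed $2$-matching at most four edges, so three uses of
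Lemma~\ref{lem:augment} settle the question. Thus Step~1 takes $O(m^2)$ time.
Steps~2, 3 and~4 take $O(nm)$, $O(n^2)$ and $O(n)$ time.
\end{proof}

This completes the proof of the main result. We also recover the supplement
stated as Remark~2.6 in~\cite{Cai18}.

\begin{corollary}\label{cor:both}
In $O(m^2)$ time one can compute a path cover of $\Gb$ that minimizes both the
number of short paths and the number of $0$-paths.
\end{corollary}

\begin{proof}
Let $M$ be the result of Step~3, and let $M_0$ be the maximum $2$-matching
from the proof of Theorem~\ref{thm:zero}. Suppose that $v$ is isolated in $M$
but not in $M_0$. Take an $(M_0,M)$-trail $T$ from $v$, stopping at $z$. By
\eqref{eq:trail}, $M\triangle T$ is a $2$-matching, so the last edge of $T$ is
in $M$; otherwise $M\triangle T$ would have $\nu+1$ edges.

Replace $M$ by $M\triangle T$. It remains maximum, $v$ is no longer isolated,
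and only $z$ loses degree. By \eqref{eq:maximal}, any new short component
contains $z$, so $s(M)$ does not increase. By \eqref{eq:trail}, $z$ becomes
isolated only if it is isolated in $M_0$. After at most $n$ such steps, each
taking $O(n)$ time, every $0$-path of $M$ is a $0$-path of $M_0$. Open the
cycles.
\end{proof}

\begin{remark}
Leaving the search to a matching routine avoids a difficulty with odd cycles.
Take a triangle $abc$ with pendant edges $aa',bb',cc'$, and add the edges
$at,tx,ty,yy'$. The $0$-path $x$ and the paths $a'$-$a$-$t$-$y$-$y'$ and
$b'$-$b$-$c$-$c'$ form a maximum $2$-matching, since the graph has ten
vertices and five leaves. Read literally, the breadth-first search in
Lemma~2.4 of the arXiv version~\cite{Cai18} reports that $x$ can be saved
along $x$-$t$-$a$-$b$-$c$-$a$. Yet a cover without short paths would have to
contain $x$-$t$-$y$-$y'$, the three pendant edges at the triangle, and a
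perfect matching of the triangle.
\end{remark}

\subsection{Approximation algorithms for $\FSC$}

The link with scheduling is due to Tellache and Boudhar. We include a proof of
the form that we need.

\begin{lemma}[\cite{TB18}]\label{lem:schedule}
A path cover of $\Gb$ with $e$ edges yields a feasible schedule of makespan
$2n-e$. Every feasible schedule has makespan at least $2n-\nu$.
\end{lemma}

\begin{proof}
Process the paths one after another. Within a path, run each job on the first
machine while its predecessor runs on the second. Each edge saves one unit of
time out of $2n$.

Conversely, round all starting times of a feasible schedule down to integers.
Operations that were disjoint in time remain disjoint and keep their order, so
the schedule stays feasible. Each unit slot in which both machines work
determines an edge of $\Gb$. These edges are distinct, since each job visits
the first machine before the second. They form a $2$-matching, since each job
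has two operations. So the $2n$ operations occupy at least $2n-\nu$ slots.
\end{proof}

\begin{theorem}\label{thm:approx}
Given the agreement graph, the problem $\FSC$ can be approximated within a
factor of $4/3$ in $O(nm)$ time. In fact, opening the cycles of any maximum
$2$-matching gives this ratio. In particular, so does the output of
\textsc{Algorithm Pairs}.
\end{theorem}

\begin{proof}
A maximum $2$-matching is found by $O(n)$ uses of Lemma~\ref{lem:augment}. It
has at most $n/3$ cycles, so opening them leaves at least $\nu-n/3$ edges. The
optimal makespan $C^*_{\max}$ is at least $n$, and Lemma~\ref{lem:schedule}
gives a schedule with
\[
C_{\max}\le 2n-\nu+\tfrac13n\le C^*_{\max}+\tfrac13n\le\tfrac43C^*_{\max}.
\qedhere
\]
\end{proof}

This count of cycles is the familiar one from the traveling salesman problem
with distances one and two; see~\cite{PY93}.

\section{Concluding remarks}

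We have reproved the two exact path cover results of~\cite{Cai18} and the
$4/3$-approximation for unit jobs, with running times no worse than theirs.
The scheduling bound needs only a maximum $2$-matching, so the substance lies
in Theorem~\ref{thm:main}. Its proof also shows that the least number of short
paths in a cover equals $\min\varphi$ for every inclusion-maximal set of
disjoint critical edges. It would be interesting to know whether a similar
reduction simplifies the $k$-piece packing algorithm of~\cite{HHS06}.

\begin{thebibliography}{99}

\bibitem{Cai18}
Y.~Cai, G.~Chen, Y.~Chen, R.~Goebel, G.~Lin, L.~Liu and A.~Zhang.
Approximation algorithms for two-machine flow-shop scheduling with a conflict
graph. arXiv:1803.02862, 2018.

\bibitem{Chen22}
Y.~Chen et al.
Path cover with minimum nontrivial paths and its application in two-machine
flow-shop scheduling with a conflict graph.
\emph{Journal of Combinatorial Optimization} 43, 2022.

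\bibitem{Edm65}
J.~Edmonds. Paths, trees, and flowers.
\emph{Canadian Journal of Mathematics} 17:449--467, 1965.

\bibitem{GT85}
H.~N. Gabow and R.~E. Tarjan.
A linear-time algorithm for a special case of disjoint set union.
\emph{Journal of Computer and System Sciences} 30:209--221, 1985.

\bibitem{GW18}
R.~G\'omez and Y.~Wakabayashi.
Covering a graph with nontrivial vertex-disjoint paths: existence and
optimization. In \emph{Proceedings of WG 2018}, pages 228--238.

\bibitem{Har07}
D.~Hartvigsen. Maximum cardinality 1-restricted simple 2-matchings.
\emph{Electronic Journal of Combinatorics} 14:R73, 2007.

\bibitem{HHS06}
D.~Hartvigsen, P.~Hell and J.~Szab\'o. The $k$-piece packing problem.
\emph{Journal of Graph Theory} 52:267--293, 2006.

\bibitem{JLS05}
M.~Janata, M.~Loebl and J.~Szab\'o.
The Edmonds--Gallai decomposition for the $k$-piece packing problem.
\emph{Electronic Journal of Combinatorics} 12:R8, 2005.

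\bibitem{Joh54}
S.~M. Johnson.
Optimal two- and three-stage production schedules with setup times included.
\emph{Naval Research Logistics Quarterly} 1:61--68, 1954.

\bibitem{Kan03}
A.~Kaneko. A necessary and sufficient condition for the existence of a path
factor every component of which is a path of length at least two.
\emph{Journal of Combinatorial Theory, Series B} 88:195--218, 2003.

\bibitem{KKK04}
M.~Kano, G.~Y. Katona and Z.~Kir\'aly. Packing paths of length at least two.
\emph{Discrete Mathematics} 283:129--135, 2004.

\bibitem{PY93}
C.~H. Papadimitriou and M.~Yannakakis.
The traveling salesman problem with distances one and two.
\emph{Mathematics of Operations Research} 18:1--11, 1993.

\bibitem{TB18}
N.~E.~H. Tellache and M.~Boudhar.
Flow shop scheduling problem with conflict graphs.
\emph{Annals of Operations Research} 261:339--363, 2018.

\bibitem{Tut54}
W.~T. Tutte. A short proof of the factor theorem for finite graphs.
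\emph{Canadian Journal of Mathematics} 6:347--352, 1954.

\end{thebibliography}
\end{document}
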